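# A Square-Root Barrier for Fixed-Price Marketing of Goods with a Production Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller gives a good with positive network externalities to some buyers for free and offers it to the others at one price. Mirrokni, Roch and Sundararajan gave a ½-approximation for this problem when the good costs nothing to make, prices and inherent valuations lie in [0,1], and the valuations have non-decreasing densities. We show how far this guarantee extends when each unit costs 1−δ. A ratio of √δ/5 is always achievable. Assuming the Unique Games Conjecture and NP ⊄ BPP, no efficient algorithm beats O(√(δ log(1/δ))) as δ→0, even for uniform valuations and known 0/1 weights. A semidefinite program matches this bound for 0/1 influence. We also show that, for every positive cost, no constant ratio holds for all monotone hazard rate distributions unless NP ⊆ BPP.

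## 1 Introduction

Game consoles, phones and detergents are standard examples of goods that are promoted with free samples. They are also costly to make. If a sale earns only a small margin, a sample must generate many sales to pay for itself, and a badly placed sample loses money.

Mirrokni, Roch and Sundararajan [15] studied strategies that hand out samples and then post a single price. For a good with no production cost, they showed that the revenue at each price is a non-negative submodular function of the set of recipients, which gives a ½-approximation. Their proof needs inherent valuations with non-decreasing densities, and they asked whether a monotone hazard rate (MHR) would suffice.

In this paper we keep their model and charge the seller c = 1−δ for each unit, where 1 is the highest allowed price. We ask: *what fraction of the optimal profit can be guaranteed, as a function of the margin δ?* Profit can now be negative, so the argument of [15] no longer applies. On the other hand, a small discount creates early adopters who pay for the good. A hard instance must therefore hide its good recipients and also make discounts ineffective.

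**Our Results.** Let L = ln(2/δ). The table gives the best achievable ratio for small δ. The classes of influence are defined in Section 2.

| Inherent valuations | Influence | Best ratio | Theorems |
|---|---|---|---|
| non-decreasing densities | triggering (e.g., 0/1) | Θ(√(δL)) | 1, 2 |
| non-decreasing densities | concave, as in [15] | Ω(√δ) and O(√(δL)) | 1, 2 |
| non-decreasing densities | submodular, by oracle | Θ(√δ) | 1, 3 |
| truncated exponential, fixed rate λ>0 | concave | Θ_λ(δ) | 4 |

The hardness in the first two rows assumes the Unique Games Conjecture (UGC) and NP ⊄ BPP. A proof of the conjecture has recently been announced [20]. The third row is unconditional, and the fourth assumes only NP ⊄ BPP.

So the exponent of δ in the model of [15] is exactly ½, although a factor √L remains open for general concave influence. Theorem 4 also answers the MHR question negatively for every positive cost. We make no claim about that question at cost zero, where our algorithm is also weaker than that of [15].

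**More Related Work.** Marketing with samples followed by personalized prices is studied by Hartline, Mirrokni and Sundararajan [8], and by Fotakis and Siminelakis [7], who prove a constant Unique Games hardness. Lu and Lakshmanan [14] study seeding expenses in a related model.

Maximizing a coverage or submodular function minus a linear cost admits no constant ratio. The known guarantees, such as those of Feige et al. [4] and Jin et al. [9], depend on the return on investment of the optimal solution, and our greedy step uses a bound of this type. The accompanying hardness results do not carry over, since the choice of price gives our seller a positive ratio for every δ.

Filmus, Schwartz and Smal [6] used semidefinite programming to separate coverage from submodular maximization under a cardinality constraint, with ratios 0.7533 and 0.75. The first and third rows of the table give a separation of the same kind by an unbounded factor. We credit other techniques where they are used.

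## 2 Model

A monopolist faces a set V of n buyers and pays c = 1−δ for each unit sold or given away. The margin δ ∈ (0,1] is a fixed constant. Apart from this cost, the model is that of [15].

**Externality Model.** When the set S owns the good, buyer i has value ω_i + φ_i(S), capped at 1. The inherent valuations ω_i ∈ [0,1] are independent, with distribution functions G_i. In the *graph model with concave influence*, φ_i(S) = f_i(Σ_{j∈S} w_ij). Here f_i is non-decreasing and concave with f_i(0) = 0, and the weights w_ij ≥ 0 are independent of each other and of the valuations. Algorithms can sample from all these distributions.

We also consider a wider class and a narrower one. Under *submodular influence*, φ_i is any monotone submodular function with φ_i(∅) = 0, given by a value oracle. A *triggering instance* is one of the following:

- *0/1 influence:* f_i(x) = min(x,1) and w_ij ∈ {0,1};
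- *linear influence:* f_i(x) = x, Σ_j w_ij ≤ 1, and the valuations are uniform.

**Fixed-Price Marketing.** The seller gives the good to a set A and posts a price p ∈ [0,1]. Any buyer whose value reaches p buys, and this continues until no one else will. Let σ_p(A) be the expected final number of owners, including A, and write σ = σ_1. The profit is

$$\Pi(A,p)=(p-c)\,\sigma_p(A)-p|A|,$$

and OPT is its maximum. Prices below c never give positive profit. An *α-approximation* is a randomized polynomial-time algorithm with expected profit at least α·OPT.

At price 1, triggering instances are the independent cascade and linear threshold models. By [10], they satisfy

$$\sigma(A)=\sum_{i\in V}\Pr[A\cap T_i\ne\emptyset], \tag{1}$$

where T_i is the set of buyers that reach i in an efficiently sampleable random graph.

## 3 Approximation Algorithm

Our algorithm tries only two prices. Let p₀ = 1−δ/2 and Π₀ = Π(∅,p₀).

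1. Build sets ∅ = S₀ ⊂ S₁ ⊂ … ⊂ S_n by repeatedly adding the buyer who increases σ the most.
2. For a triggering instance with small δ, also draw a set R from Proposition 2 below, with t = √(δL).
3. Output the most profitable of (∅,p₀), the strategies (S_j,1), and (R,1).

**Theorem 1 (Approximation).** *Suppose the inherent valuations have non-decreasing densities. The algorithm is a √δ/5-approximation for concave or submodular influence, and an Ω(√(δL))-approximation for triggering instances.*

The proof rests on two propositions. The first is also used in the lower bounds.

**Proposition 1 (Decoupling).** *Suppose the densities are non-decreasing and the influence is concave or submodular.*

*(a) Π(A,p) ≤ Π(A,1) + 2Π₀ for every A and every p ∈ [c,1].*

*(b) Π₀ ≥ (δ/2)·E σ(B), where B contains each buyer independently with probability δ/2. In particular, Π₀ ≥ δ²n/4.*

**Proposition 2 (Rounding).** *Let F(A) = Σ_e a_e·1[A∩e ≠ ∅], for an explicit list of non-empty sets e ⊆ V with weights a_e ≥ 0. Let 0 < t ≤ 1/4. In polynomial time, and up to an arbitrarily small additive error, one can sample a set R with*

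$$\mathbb E[F(R)-|R|]\ \ge\ t\max_A\big(F(A)-|A|\big)-\frac{15t^2}{\ln(1/t)}\sum_e a_e\min(|e|,1/t).$$

*Proof (of Theorem 1).* All expectations are estimated by simulation. Since Π₀ ≥ δ²n/4, polynomially many samples make the errors an arbitrarily small fraction of OPT, and the slack in our constants absorbs them.

Let A* attain P = max_A Π(A,1) = max_A (δσ(A)−|A|). By Proposition 1, OPT ≤ P + 2Π₀. Let ALG ≥ Π₀ be the expected profit of the algorithm. We may assume a = |A*| ≥ 1.

The function σ is monotone and submodular, as shown in the proof of Proposition 1. Hence σ(S_j) ≥ (1−(1−1/a)^j)σ(A*) by [18]. Averaging over j ∼ Binomial(a,t), for any t ∈ (0,1], gives

$$\mathrm{ALG}\ge(1-e^{-t})\,\delta\sigma(A^*)-ta\ \ge\ tP-\frac{t^2\delta n}{2}\ \ge\ tP-\frac{2t^2\Pi_0}{\delta}.$$

With t = √(δ/2) we obtain OPT ≤ (2+√(8/δ))·ALG ≤ 4.83·ALG/√δ.

Now consider a triggering instance. We may assume δ is small, since otherwise the first bound suffices. Then t = √(δL) satisfies δ ≤ t ≤ 1/4 and ln(1/t) ≥ L/3. Put κ = δ Σ_i E min(|T_i|,1/δ). By (1) and Proposition 1(b),

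$$\Pi_0\ge\frac\delta2\sum_i\mathbb E\big[1-(1-\delta/2)^{|T_i|}\big]\ge\frac{\delta\kappa}{8}.$$

As in [2], sample polynomially many sets T_i for uniformly random i, and give them equal weights with total δn. By Hoeffding's inequality and a union bound, the sample approximates κ and all 2ⁿ values δσ(A). Proposition 2 then gives

$$\mathrm{ALG}\ge tP-45t^2\kappa/L\ge tP-360\,\Pi_0.$$

Hence OPT ≤ 362·ALG/t. ∎

*Proof (of Proposition 1).* Condition on the weights. Extend G_i by zero to negative arguments, so that it is convex on (−∞,1]. Then Q_i(x) = 1−G_i(1−x) is concave and non-decreasing for x ≥ 0, and Q_i(0) = 0. As observed in [15], adoption at price 1−s is a general threshold process: buyer i adopts once Q_i(s+φ_i(S)) reaches an independent uniform threshold.

We use the theorem of Mossel and Roch [17, Theorem 1]. If all activation functions in such a process are monotone, submodular and zero at ∅, then the expected value of any monotone submodular function of the final set is monotone and submodular in the initial set.

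(a) We represent the discount by two extra nodes z₁, z₂, which are active only when seeded. Give buyer i the activation function

$$S\mapsto Q_i\big(\tfrac\delta2\,|S\cap\{z_1,z_2\}|+\varphi_i(S\cap V)\big).$$

This function meets the hypotheses of the theorem. Seeding zero, one or two extra nodes simulates the price 1, p₀ or c, respectively. Counting only owners in V, we find that σ is monotone and submodular, and that

$$\sigma_{p_0}(A)\le\sigma(A)+\sigma_{p_0}(\emptyset),\qquad \sigma_c(A)\le\sigma(A)+2\sigma_{p_0}(\emptyset).$$

The quantity σ_p(A) is non-increasing in p. Using the first inequality when p ≥ p₀ and the second when p < p₀, we get (p−c)σ_p(A) ≤ (p−c)σ(A) + 2Π₀. Finally, (p−c)σ(A) − p|A| is non-decreasing in p because σ(A) ≥ |A|, so it is at most Π(A,1).

(b) Convexity gives G_i(p₀−x) ≤ p₀G_i(1−x) for x ≥ 0. So the influence that i needs at price p₀ is stochastically dominated by a variable that equals 0 with probability δ/2 and 1−ω_i otherwise. The latter thresholds describe the process at price 1 started from B. ∎

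*Proof (of Proposition 2).* Write Z_e = Σ_{j∈e} z_j. Sums over j ≠ l range over ordered pairs. Maximize Σ_e a_e y_e − Σ_j z_j subject to z_j = z_jj ∈ [0,1], z_jl = z_lj ≥ 0, and

$$(z_{jl}-z_jz_l)_{j,l}\succeq0,\qquad y_e\le1,\qquad y_e\le Z_e-\frac1{|e|}\sum_{j\ne l\in e}z_{jl}.$$

By the Schur complement, this is a semidefinite program. It is a relaxation because r − r(r−1)/|e| ≥ 1 for 1 ≤ r ≤ |e|. Solve it and discard every j with z_j = 0.

Let ℓ = ln(1/t)/5 and Λ = e^ℓ = t^{−1/5}, so that ℓ ≤ Λ. Draw centered jointly Gaussian variables ξ_j with

$$\operatorname{Cov}(\xi_j,\xi_l)=\ell\,\frac{z_{jl}-z_jz_l}{\sqrt{z_jz_l}}.$$

Their variances are at most ℓ. Put X_j = t z_j exp(ξ_j − Var(ξ_j)/2). Then

$$\mathbb EX_j=tz_j,\qquad \mathbb EX_jX_l=t^2z_jz_l\,e^{\operatorname{Cov}(\xi_j,\xi_l)}\le t^2\Lambda z_jz_l,\qquad \mathbb EX_j^3\le t^3\Lambda^3z_j.$$

Given X, put each j in R independently with probability min(X_j,1). Since E|R| ≤ tΣ_j z_j, it suffices to show that π_e = Pr[R∩e ≠ ∅] satisfies

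$$\pi_e\ge ty_e-3t^2\min(|e|,1/t)/\ell. \tag{2}$$

For every θ ∈ [0,1],

$$\pi_e\ge\mathbb E\Big[1-e^{-\theta\sum_{j\in e}X_j}\Big]\ge\theta tZ_e-\tfrac12(\theta tZ_e)^2\Lambda.$$

If Z_e ≥ 2, take θ = 2/Z_e to get π_e ≥ 2t−2t²Λ ≥ t, which implies (2). If Z_e < 2 and |e| ≥ Λ², take θ = 1 to get π_e ≥ ty_e − 2t²Λ. This implies (2) because ℓΛ ≤ Λ² ≤ min(|e|,1/t).

It remains to treat Z_e < 2 and |e| < Λ². By inclusion–exclusion, together with min(X,1) ≥ X−X³ and tΛ³ ≤ 1/ℓ,

$$\pi_e\ge tZ_e-\frac{2t^2}{\ell}-\frac12\sum_{j\ne l\in e}\mathbb EX_jX_l.$$

Fix a pair and let u_jl = √(z_j z_l). If z_jl ≥ z_j z_l/2, then E X_jX_l ≤ 2t²Λz_jl ≤ 2t z_jl/|e|. Otherwise the covariance is at most −ℓu_jl/2, and

$$\mathbb EX_jX_l\le t^2u_{jl}^2e^{-\ell u_{jl}/2}\le t^2u_{jl}/\ell.$$

By Cauchy–Schwarz, Σ_{j≠l∈e} u_jl ≤ |e|Z_e ≤ 2|e|. The last constraint of the program now gives π_e ≥ ty_e − (2+|e|)t²/ℓ, which implies (2). ∎

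## 4 Lower Bounds

An α-approximation earns at least α·OPT/2 with probability at least α/2, and the profit of a strategy can be estimated by simulation. To rule one out, it therefore suffices to give a randomized reduction in which the optimum is Ω(n) in the Yes case and at most α/4 times that bound in the No case.

### 4.1 Uniform Valuations

**Theorem 2 (Hardness).** *Assume the UGC and NP ⊄ BPP. There is a constant C such that, for every sufficiently small δ, there is no C√(δL)-approximation. This holds even for uniform valuations and 0/1 influence with deterministic weights.*

In the hard instance, each follower listens to k leaders. Choosing k of order L hides the good leaders well enough. A larger k would make discounts too effective, because any one of the k leaders might buy unprompted.

Given a distribution on k-tuples from a set W, let cov(S) be the probability that a tuple meets S ⊆ W, and let x(S) = k|S|/|W|.

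**Proposition 3 (Coverage gap).** *Fix ε > 0, 0 < ζ ≤ 1/72, and k ≥ 6 with (k/ζ)^{12/k} ≤ 2. Under the UGC, given an explicit distribution on k-tuples, it is NP-hard to distinguish between:*

- *Yes: some S has x(S) = 1 and cov(S) ≥ 1−ε.*
- *No: every S has (1+ζ)cov(S) − x(S) ≤ 4ζ².*

*Proof (of Theorem 2).* Set

$$k=\lceil18L\rceil,\qquad \eta=\sqrt{k\delta},\qquad \zeta=5\eta,\qquad \varepsilon=\eta/400.$$

For small δ we have ζ ≤ 1/72 and k/ζ ≤ 1/δ, so Proposition 3 applies. Let m = |W| and h = m/k. By taking disjoint copies, we may assume m is large.

The buyers are the *leaders* W and N = ⌈(1+η)h/δ⌉ *followers*. No one influences a leader. For each follower, the reduction draws an independent tuple and gives the follower weight 1 on its members. Let D(S) be the number of followers whose tuple meets S. For S = A∩W,

$$\Pi(A,1)\le\delta D(S)-c|S|,$$

with equality if A ⊆ W. At price p₀ with no samples, a leader buys with probability δ/2 and a follower with probability at most (k+1)δ/2. So

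$$\Pi_0\le\tfrac{\delta^2}{4}\big(m+(k+1)N\big)=O(\eta^2h).$$

In the Yes case, Markov's inequality shows that the promised set has D(S) ≥ (1−η/4)N with probability at least 0.99. Then

$$\mathrm{OPT}\ge(1-\eta/4)(1+\eta)h-h\ge\eta h/2.$$

In the No case we must bound D(S) for all S at once. Since D(S) is binomial and e^η−1 ≤ η(1+η),

$$\mathbb E\sum_{S\subseteq W}\delta^{|S|}\exp\big(\eta D(S)-\eta(1+\eta)N\operatorname{cov}(S)\big)\le(1+\delta)^m\le e^{\delta m}.$$

With probability at least 1−e^{−δm}, every term of the sum is at most e^{2δm}. Then, for all S,

$$D(S)\le(1+\eta)N\operatorname{cov}(S)+\frac{L|S|+2\delta m}{\eta}.$$

For small δ we have δL/η ≤ η, δ ≤ η and 2δ²m/η ≤ η²h. Hence

$$\Pi(A,1)\le h\big[(1+\eta)^2\operatorname{cov}(S)-(1-2\eta)x(S)\big]+\eta^2h+1.$$

Because (1+η)² ≤ (1−2η)(1+ζ), the bracket is at most 4ζ² = 100η². Proposition 1(a) extends the bound to all prices, giving OPT = O(η²h). The ratio between the two cases is O(η) = O(√(δL)). ∎

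For Proposition 3 we use the long-code framework of [12], with a k-ary version of the test of Austrin, Khot and Safra [1]. Let 𝒟 be the uniform distribution on the strings in [k]^k that contain exactly one 1. Each coordinate of 𝒟 is uniform on [k]. Let y¹,…,y^k ∈ [k]^d be the rows of a matrix whose d columns are independent draws from 𝒟. The *influence* Inf_r(g) of coordinate r on g: [k]^d → [0,1] is the expected variance of g when only that coordinate is resampled.

**Lemma 1.** *For k and ζ as in Proposition 3 there is τ > 0, independent of d, with the following property. If all influences of g: [k]^d → [0,1] are at most τ, then x = k·E g and v = E[1−∏_j(1−g(y^j))] satisfy (1+ζ)v − x ≤ 3ζ².*

*Proof.* We always have v ≤ x, so we may assume x > ζ. Then μ = E g > ζ/k.

Under 𝒟, one coordinate and a pair of other coordinates depend on each other only through the events that they contain the 1. These events are disjoint and have probabilities 1/k and 2/k. So the maximal correlation between the coordinate and the pair is √(2/((k−1)(k−2))), which is at most ρ := 2/k.

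Let Γ_ρ(a,b) be the probability that two standard Gaussians with correlation ρ lie below their a- and b-quantiles. By Mossel's theorem [16, Theorem 1.14], for every ε′ > 0 there is τ > 0 such that

$$M_2:=\mathbb E\,g(y^1)g(y^2)\ge\Gamma_{-\rho}(\mu,\mu)-\varepsilon',$$

$$M_3:=\mathbb E\,g(y^1)g(y^2)g(y^3)\le\Gamma_\rho\big(\mu,\Gamma_\rho(\mu,\mu)\big)+\varepsilon'.$$

Reverse and forward hypercontractivity (see [19]) give Γ_{−ρ}(a,b) ≥ (ab)^{1/(1−ρ)} and Γ_ρ(a,b) ≤ (ab)^{1/(1+ρ)}. Thus M₂ ≥ μ^{2+6ρ} − ε′ and M₃ ≤ μ^{3−6ρ} + ε′. Our hypothesis gives μ^{−6ρ} ≤ (k/ζ)^{12/k} ≤ 2. Taking ε′ = (ζ/k)³/10, we get M₂ ≥ 0.4μ² and M₃ ≤ 3μ³.

The function s ↦ 1−∏_j(1−s·g(y^j)) is concave on [0,1] and vanishes at 0. With inclusion–exclusion, this gives, for every s ∈ (0,1],

$$v\le\frac1s\,\mathbb E\Big[1-\prod_j\big(1-s\,g(y^j)\big)\Big]\le x-s\binom k2M_2+s^2\binom k3M_3\le x-\frac{sx^2}{6}+\frac{s^2x^3}{2}.$$

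Choose s = min(1, 1/(6x)). Then

$$(1+\zeta)v-x\le\zeta x-\frac{x}{12}\min\big(x,\tfrac16\big).$$

The right side is at most 3ζ² if x ≤ 1/6, and at most 0 otherwise. ∎

*Proof (of Proposition 3).* A unique game is a biregular bipartite graph on (U,U′) with a permutation π_{uw} of [d] for each edge. A labeling a satisfies the edge uw if π_{uw}(a(w)) = a(u). The UGC [11,13] states that for every ε₀ > 0 there is d such that it is NP-hard to tell whether some labeling satisfies a 1−ε₀ fraction of the edges or none satisfies more than an ε₀ fraction.

Take τ from Lemma 1, and put ν = ε/(2k) and ε₀ = min(ν, ζ²ντ²/8). Let W = U′×[k]^d. To draw a tuple, choose u ∈ U uniformly, choose k independent neighbors w₁,…,w_k of u, and draw y¹,…,y^k as above. Resample each entry uniformly with probability ν, independently, to get ỹ¹,…,ỹ^k. Output the k points (w_j, ỹ^j∘π_{uw_j}). This distribution has polynomial-size support.

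Suppose a labeling a satisfies a 1−ε₀ fraction of the edges. The set S = {(w,y) : y_{a(w)} = 1} has x(S) = 1. A tuple meets S whenever its k edges are satisfied and no entry of column a(u) is resampled. So cov(S) ≥ 1−k(ε₀+ν) ≥ 1−ε.

Suppose instead that no labeling satisfies more than an ε₀ fraction, and fix S. Define

$$h_w(y)=\Pr[(w,\tilde y)\in S],\qquad g_u(y)=\mathbb E_{w\sim u}\,h_w(y\circ\pi_{uw}).$$

Let x_u and v_u be the quantities of Lemma 1 for g_u. Then x(S) = E_u x_u and cov(S) = E_u v_u.

Call u *bad* if Inf_r(g_u) > τ for some r, and label it with such an r. Influence is convex and at most 1. So for at least a τ/2 fraction of the neighbors w of a bad u, coordinate π_{uw}^{−1}(r) has influence at least τ/2 on h_w. Because of the noise, the influences of h_w sum to at most 1/ν, so at most 2/(ντ) coordinates are this influential. Label w with a random one of them, if there is any.

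In expectation, this labeling satisfies at least a Pr[u bad]·ντ²/4 fraction of the edges. Hence Pr[u bad] ≤ ζ²/2. Applying Lemma 1 to every other u gives

$$(1+\zeta)\operatorname{cov}(S)-x(S)\le3\zeta^2+(1+\zeta)\zeta^2/2\le4\zeta^2.\qquad∎$$

### 4.2 Submodular Influence

The analysis in [15] uses concavity of the influence only to obtain submodularity. That property alone cannot give the extra factor √L of Theorem 1. The proof adapts the hidden partition of Feige, Mirrokni and Vondrák [5].

**Theorem 3 (Oracle lower bound).** *For uniform valuations and submodular influence, every algorithm that makes polynomially many value queries has ratio O(√δ).*

*Proof.* Let η = √δ. Take 2h leaders, whom no one influences, and split them at random into two halves. Add N = ⌈(1+η)h/δ⌉ followers. When fractions x and y of the two halves own the good, each follower receives influence

$$\Phi(x,y)=(x+y)-\tfrac14(x+y)^2+\tfrac14\max(|x-y|-\delta,\,0)^2.$$

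Both partial derivatives are at least 1−max(x,y) ≥ 0, and both are non-increasing in each variable. So the influence is monotone and submodular, and 0 ≤ Φ ≤ min(1, x+y).

At price 1, a follower buys with probability Φ. Giving the good to one half therefore earns at least (1+η)(1−δ/2)h − (1−δ)h ≥ ηh. At price p₀ with no samples, each buyer buys with probability at most 3δ/2, so Π₀ = O(δh).

Call a set *balanced* if |x−y| ≤ δ. A fixed set is unbalanced with probability e^{−Ω(δ²h)}. Fix the algorithm's coins and run it on the function obtained by dropping the last term of Φ. This run does not depend on the partition. With probability 1−o(1), all its queries and its output A are balanced, and then it coincides with the true run. For balanced A, with u = x+y,

$$\Pi(A,1)\le h\big[(1+\eta)(u-u^2/4)-(1-\delta)u\big]+1\le(\eta+\delta)^2h+1.$$

By Proposition 1(a), the expected profit is O(δh) + o(h) whatever price is chosen, while OPT ≥ √δ·h. ∎

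### 4.3 Monotone Hazard Rates

Let 𝓔_λ be the distribution on [0,1] with density proportional to e^{−λω}. For every λ it is MHR, and its density is positive, smooth and bounded. Theorem 1 covers λ ≤ 0. The exponent of δ changes as soon as λ is positive.

**Theorem 4 (MHR valuations).** *Assume NP ⊄ BPP. Consider the graph model with concave influence and all inherent valuations drawn from 𝓔_λ.*

*(a) For every fixed λ > 0, the best approximation ratio is Θ_λ(δ) as δ→0.*

*(b) For every cost c ∈ (0,1) and every α > 0, there is λ for which no α-approximation exists.*

We amplify a failure of submodularity through many layers, an idea used for influence maximization by Schoenebeck and Tao [21]. The reduction is from vertex cover. There is γ ∈ (0,1) such that, given a cubic graph and an integer K, it is NP-hard to tell whether the smallest cover has size at most K (Yes) or at least (1+4γ)K (No) [3]. If the graph has m vertices and edge set E, we may assume m/2 ≤ K ≤ m, so that K ≤ |E| ≤ 3K.

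**Proposition 4 (Amplification).** *For every θ ∈ [0,1) there are b, C > 0 with the following property. Fix 0 < Δ ≤ δ and β > 0 with Δ/c + β ≤ b. Suppose the common distribution of the valuations satisfies*

$$\Pr[\omega+(c+\Delta)x\ge c]\le\theta x+\beta\qquad\text{for }0\le x\le1-\gamma/2. \tag{3}$$

*Then a vertex cover instance with large K can be mapped in polynomial time to a market with n ≤ 2cK/Δ buyers such that:*

- *in the Yes case, OPT ≥ γcK/3;*
- *in the No case, every strategy with price at most c+(1+γ/4)Δ earns at most C(Δ/c+β)cK.*

*Proof (of Theorem 4).* (a) The strategy (∅,p₀) earns Ω_λ(δ²n), and OPT ≤ δn. This gives the algorithm.

For the hardness take Δ = δ, so that Proposition 4 covers all prices. The function

$$Q(x)=\Pr[\omega\ge1-x]=\frac{e^{\lambda x}-1}{e^\lambda-1}$$

is strictly convex on [0,1], and the density of 𝓔_λ is at most λ+1. So (3) holds with θ = Q(1−γ/2)/(1−γ/2) < 1 and β = (λ+1)δ. The ratio between the two cases is O_λ(δ).

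(b) Take Δ ≤ min(δ, γc/4), so that (c+Δ)(1−γ/2) ≤ c(1−γ/4). Since Pr[ω ≥ s] ≤ e^{−λs}, condition (3) holds with θ = 0 and β = e^{−λγc/4}.

In the construction below, no influence exceeds c+Δ. At a price above c+(1+γ/4)Δ, a buyer therefore pays only if ω > γΔ/4, and the profit is at most (2cK/Δ)e^{−λγΔ/4}. Choosing Δ small and then λ large makes the ratio between the two cases arbitrarily small. ∎

*Proof (of Proposition 4).* Let M = ⌈8/(γ(1−θ))⌉, N = M|E| and H = c+Δ. Create one buyer for each vertex, whom no one influences, and layers 0,…,J with N buyers each.

- Layer 0 has M buyers for each edge. They receive influence H if an endpoint of the edge owns the good, and 0 otherwise.
- A buyer in layer j ≥ 1 receives influence H·x_{j−1}, where x_{j−1} is the fraction of layer j−1 that owns the good.

Let J be the least integer with Δ(J+1)N ≥ (1+γ/3)cK. If b is small enough, then Δ(N+m) ≤ γcK/6, and so Δn ≤ (1+γ/2)cK. In particular, J is bounded independently of K.

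In the Yes case, give the good to a vertex cover and post the price H. Every layer buys, so the profit is at least Δ(J+1)N − cK ≥ γcK/3.

In the No case, fix A and a price in [c, c+(1+γ/4)Δ]. The profit is at most

$$(1+\gamma/4)\Delta n-c|A|\le(1+\gamma)cK-c|A|,$$

so we may assume |A| ≤ (1+γ)K. The vertices in A then leave at least 3γK ≥ γ|E| edges uncovered. If a_j is the fraction of layer j that lies in A, then Σ_j a_j ≤ 2/M ≤ γ(1−θ)/4.

Let x_j now denote final fractions. We expose the valuations layer by layer. By (3) and Hoeffding's inequality, all the following bounds hold with probability 1−o(1).

At most 2βm vertex buyers pay, and they touch at most 4β|E| edges. At most 2βN buyers in layer 0 have ω ≥ c. So, for small b,

$$x_0\le1-\gamma+6\beta+a_0\le1-\gamma/2.$$

Whenever x_{j−1} ≤ 1−γ/2, we have x_j ≤ θx_{j−1} + 2β + a_j. This is again at most 1−γ/2, because 2β + a_j ≤ (1−θ)/2 for small b. Summing over the layers gives (1−θ)Σ_j x_j ≤ 2 + 2βJ.

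The expected number of owners is therefore O_θ(K+βn). Each contributes at most 2Δ, so the profit is O_θ(ΔK+βcK). ∎
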